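\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mH}{\mathcal{H}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\hx}{\hat{x}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\re}{Re}

\title{A Short Convergence Proof for the Two-step\\ Krasnosel'ski\u{\i}-Mann Algorithm with Adaptive Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorems of He, Li, Lin and Han for their Two-step Krasnosel'ski\u{\i}-Mann Algorithm (TKMA). For an $\alpha$-averaged nonexpansive operator $T$ on a real Hilbert space, the TKMA averages the double step $T^2$ and an adaptive momentum step, with weights $1-t$ and $t$. Let $a=\min\{1,(1-\alpha)/\alpha\}$. Measured in a common unit, the double step lowers the squared distance to a fixed point by at least $a$, and the momentum step raises it by at most $1-a$. Convexity then gives weak convergence for all $t\in(0,a)$, which includes the whole range previously known. A second short estimate shows that the fixed-point residual never increases. This gives the $o(1/\sqrt{k})$ rate for every $\alpha\in(0,1)$, with no assumption on the momentum parameters. A planar example shows that the bound $a$ cannot be raised.
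\end{abstract}

\noindent\textbf{Key words.} Two-step Krasnosel'ski\u{\i}-Mann algorithm, adaptive momentum, averaged operator, Fej\'er monotonicity, fixed-point residual

\smallskip
\noindent\textbf{AMS subject classifications.} 47H09, 47J26, 65K05, 90C25

\section{Introduction}\label{sec:intro}
Many algorithms for nonsmooth convex optimization are iterations of an averaged operator. Let $\mH$ be a real Hilbert space, and let $T:\mH\to\mH$ be $\alpha$-averaged nonexpansive for some $\alpha\in(0,1)$. This means that $T=(1-\alpha)\mI+\alpha\mN$, where $\mI$ is the identity and $\mN$ is $1$-Lipschitz. The problem is to approximate a point of
$$
\Fix(T):=\{x\in\mH: Tx=x\},
$$
and we assume throughout that this set is nonempty.

The classical Krasnosel'ski\u{\i}-Mann (KM) iteration applies the relaxed operator $T^{\theta}:=T+\theta(T-\mI)$ repeatedly. For a constant $\theta\in(-1,\frac{1-\alpha}{\alpha})$, its iterates converge weakly \cite{BC}, and Davis and Yin \cite{DY} showed that its residual is $o(1/\sqrt{k})$. Iutzeler and Hendrickx \cite{IH} studied online choices of the relaxation parameter. They also analyzed a scheme in which a plain step makes up for an inertial one, and the bound $\frac{1-\alpha}{\alpha}$ appears there as a limit on the inertia.

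He, Li, Lin and Han \cite{HLLH} recently introduced the Two-step KM Algorithm (TKMA). Given $x^0\in\mH$ and $t\in(0,1)$, it sets
\begin{equation}\label{TKMA}
x^{k+1}=(1-t)T^2x^k+tT^{\theta_k}x^k,\qquad
\theta_k:=\frac{\langle Tx^k-x^k,\,T^2x^k-Tx^k\rangle}{\|Tx^k-x^k\|^2}.
\end{equation}
The classical theory does not apply directly, since $\theta_k$ depends on $x^k$ and may exceed $\frac{1-\alpha}{\alpha}$. Their main result \cite[Theorem 4.4]{HLLH} states that $\{x^k\}$ converges weakly to a point of $\Fix(T)$ if
\begin{equation}\label{oldrange}
\alpha\leq\frac12,\qquad\text{or}\qquad
\alpha>\frac12\ \text{ and }\ t<\bar\alpha:=\frac{(1-\alpha)^2+(1-\alpha)\sqrt{(1-\alpha)^2+8\alpha^2}}{4\alpha^2}.
\end{equation}
The proof first locates $\theta_k$ in $[1-2\alpha,1]$ and then treats the two cases separately. The second case requires maximizing a quadratic form and then maximizing the result over $\theta_k$. They also obtain $\|x^{k+1}-x^k\|=o(1/\sqrt{k})$ when $\alpha\leq\frac12$ and $\sum_k|\theta_{k+1}-\theta_k|<+\infty$ \cite[Theorem 4.8]{HLLH}. That proof compares $T^{\theta_{k+1}}$ with $T^{\theta_k}$ and uses a lemma on almost monotone sequences. We know of no other proof of either theorem.

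In this work, we prove both conclusions under the single condition
\begin{equation}\label{newrange}
0<t<a,\qquad\text{where}\quad a:=\min\Big\{1,\frac{1-\alpha}{\alpha}\Big\}.
\end{equation}
This condition follows from \eqref{oldrange}. Indeed, $a=1$ for $\alpha\leq\frac12$, while for $\alpha>\frac12$ we have $a<1$ and
$$
\bar\alpha=a\cdot\frac{a+\sqrt{a^2+8}}{4}<a.
$$
Our contributions are the following.
\begin{itemize}
\item[$(i)$] We prove weak convergence by estimating the two terms of \eqref{TKMA} separately and applying convexity. No case distinction or maximization is needed.
\item[$(ii)$] We show that the residual $\|Tx^k-x^k\|$ is nonincreasing. The rate follows at once, and both extra hypotheses of \cite[Theorem 4.8]{HLLH} are removed.
\item[$(iii)$] We show that the TKMA can diverge for each $t\in(a,1)$.
\end{itemize}

Every step is proved below, but several ingredients are not new. From \cite{HLLH} we take the plan of proving a descent inequality for $\|x^k-\hx\|^2$ with $\hx\in\Fix(T)$, as well as the orthogonality property of $\theta_k$ (their Lemma 4.6). The passage from descent to weak convergence is the standard argument going back to Opial \cite{Opial}. Inequality \eqref{inexact} is the estimate for an inexact KM step in \cite[proof of Theorem 1, part 5]{DY}, and the passage from monotonicity to a rate is as in \cite[Lemma 3]{DY}. The new points are the balance in Lemma \ref{lem:descent} and the observation in Lemma \ref{lem:residual} that the TKMA is an inexact double step whose error is absorbed by its first half.

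Section \ref{sec:TKMA} fixes the notation and recalls the one property of $T$ that we use. Section \ref{sec:conv} contains the proofs of convergence and of the rate. Section \ref{sec:example} gives the divergent example, and section \ref{sec:concl} concludes.

\section{Two-step Krasnosel'ski\u{\i}-Mann Algorithm}\label{sec:TKMA}
In this section, we express the TKMA through two consecutive residuals. From now on, $a\in(0,1]$ is given by \eqref{newrange} and $\{x^k\}$ is generated by \eqref{TKMA}. If $Tx^k=x^k$, we set $\theta_k:=0$, so that the sequence stays at this fixed point. Let
$$
u^k:=Tx^k-x^k,\qquad v^k:=T^2x^k-Tx^k.
$$
The definition of $\theta_k$ says that $\theta_ku^k$ is the orthogonal projection of $v^k$ onto the span of $u^k$. Moreover,
\begin{equation}\label{twoterms}
T^2x^k=x^k+u^k+v^k,\qquad T^{\theta_k}x^k=x^k+(1+\theta_k)u^k,
\end{equation}
so \eqref{TKMA} can also be written as
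\begin{equation}\label{perturbed}
x^{k+1}=T^2x^k-t(v^k-\theta_ku^k).
\end{equation}

Averagedness enters only through the following standard inequality \cite[Proposition 4.35]{BC}.

\begin{lemma}\label{lem:avg}
For all $x,y\in\mH$,
\begin{equation}\label{avg}
\|Tx-Ty\|^2+a\|(Tx-x)-(Ty-y)\|^2\leq\|x-y\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $p:=x-y$ and $q:=\mN x-\mN y$, so that $\|q\|\leq\|p\|$. Since $a\leq\frac{1-\alpha}{\alpha}$, the left side of \eqref{avg} is at most
\[
\|(1-\alpha)p+\alpha q\|^2+\alpha(1-\alpha)\|q-p\|^2=(1-\alpha)\|p\|^2+\alpha\|q\|^2\leq\|p\|^2.\qedhere
\]
\end{proof}

For the pair $(Tx^k,x^k)$, inequality \eqref{avg} reads
\begin{equation}\label{firsthalf}
\|v^k\|^2+a\|v^k-u^k\|^2\leq\|u^k\|^2.
\end{equation}
An orthogonal projection does not increase norms, and therefore
\begin{equation}\label{thetabound}
\|\theta_ku^k\|\leq\|v^k\|\leq\|u^k\|,\qquad |\theta_k|\leq1.
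\end{equation}

\section{Convergence and convergence rate analysis}\label{sec:conv}
In this section, we show that two quantities are nonincreasing along the TKMA. The first is the distance to any fixed point, and it yields weak convergence. The second is the residual, and it yields the rate.

\begin{lemma}\label{lem:descent}
For all $\hx\in\Fix(T)$ and $k\in\bbN$,
$$
\|x^{k+1}-\hx\|^2\leq\|x^k-\hx\|^2-(a-t)\big(\|u^k\|^2+\|v^k\|^2\big).
$$
\end{lemma}
\begin{proof}
We drop the index $k$, and let $w:=x-\hx$ and $m:=\|u\|^2+\|v\|^2$. Applying \eqref{avg} to $(Tx,\hx)$ and then to $(x,\hx)$, we get
\begin{equation}\label{gain}
\|T^2x-\hx\|^2\leq\|w+u\|^2-a\|v\|^2\leq\|w\|^2-am.
\end{equation}
When expanded, the second inequality says that $2\langle w,u\rangle\leq-(1+a)\|u\|^2$. Now $T^\theta x-\hx=w+(1+\theta)u$, and $|\theta|\leq1$ gives both $1+\theta\geq0$ and $\theta-a\leq(1-a)\theta$. Hence
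\begin{equation}\label{loss}
\|T^{\theta}x-\hx\|^2-\|w\|^2\leq(1+\theta)(\theta-a)\|u\|^2\leq(1-a)(\theta+\theta^2)\|u\|^2\leq(1-a)m,
\end{equation}
where the last step uses $a\leq1$ and \eqref{thetabound}. By \eqref{gain}, \eqref{loss} and the convexity of $\|\cdot\|^2$,
\[
\|x^{k+1}-\hx\|^2-\|w\|^2\leq-(1-t)am+t(1-a)m=-(a-t)m.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\alpha\in(0,1)$, and let $T$ be $\alpha$-averaged nonexpansive with $\Fix(T)\neq\varnothing$. If $t\in(0,a)$, and in particular under \eqref{oldrange}, the sequence generated by \eqref{TKMA} converges weakly to a point of $\Fix(T)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:descent}, for each $\hx\in\Fix(T)$ the sequence $\{\|x^k-\hx\|\}$ converges, and
\begin{equation}\label{summable}
(a-t)\sum_{k=0}^{\infty}\|u^k\|^2\leq\|x^0-\hx\|^2.
\end{equation}
Thus $\{x^k\}$ is bounded and $u^k\to0$.

Suppose that a subsequence converges weakly to $z$, and let $\delta^k:=u^k-(Tz-z)$. Since $Tx^k-Tz=x^k-z+\delta^k$, inequality \eqref{avg} for $(x^k,z)$ becomes
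$$
(1+a)\|\delta^k\|^2\leq2\langle z-x^k,\delta^k\rangle.
$$
As $\delta^k\to z-Tz$ in norm, the right side tends to $0$ along the subsequence. Hence $Tz=z$.

If $z$ and $z'$ are two such weak limits, both are fixed points, so
$$
2\langle x^k,z-z'\rangle=\|x^k-z'\|^2-\|x^k-z\|^2+\|z\|^2-\|z'\|^2
$$
converges. Taking its limit along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. A bounded sequence in $\mH$ with only one weak subsequential limit converges weakly to that limit.
\end{proof}

We now turn to the rate. We follow the residual rather than the step length, so that $\theta_{k+1}$ never has to be compared with $\theta_k$.

\begin{lemma}\label{lem:residual}
If $t\leq a$, then $\|u^{k+1}\|\leq\|u^k\|$ for all $k\in\bbN$.
\end{lemma}
\begin{proof}
We drop the index $k$, and let $r:=u^{k+1}$ and $e:=t(v-\theta u)$. Since $\theta u$ is the multiple of $u$ nearest to $v$, we have $\|e\|\leq a\|v-u\|$. By \eqref{perturbed}, $x^{k+1}-Tx=v-e$ and $Tx^{k+1}-T^2x=r-e$. Thus \eqref{avg} for $(x^{k+1},Tx)$ reads
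$$
\|r-e\|^2+a\|r-v\|^2\leq\|v-e\|^2.
$$
Expanding and completing the square, we obtain
\begin{equation}\label{inexact}
\|r\|^2\leq\|v\|^2+2\langle e,r-v\rangle-a\|r-v\|^2\leq\|v\|^2+\frac1a\|e\|^2.
\end{equation}
Therefore $\|r\|^2\leq\|v\|^2+a\|v-u\|^2\leq\|u\|^2$ by \eqref{firsthalf}.
\end{proof}

\begin{theorem}\label{thm:rate}
Under the hypotheses of Theorem \ref{thm:conv}, for all $\hx\in\Fix(T)$ and $k\in\bbN$,
$$
\frac12\|x^{k+1}-x^k\|\leq\|Tx^k-x^k\|\leq\frac{\|x^0-\hx\|}{\sqrt{(a-t)(k+1)}}.
$$
Moreover, both $\|Tx^k-x^k\|$ and $\|x^{k+1}-x^k\|$ are $o(1/\sqrt{k})$.
\end{theorem}
\begin{proof}
By \eqref{twoterms} and \eqref{thetabound}, the points $T^2x^k$ and $T^{\theta_k}x^k$ lie within distance $2\|u^k\|$ of $x^k$, and hence so does $x^{k+1}$. By Lemma \ref{lem:residual},
$$
(k+1)\|u^k\|^2\leq\sum_{j=0}^{k}\|u^j\|^2
\qquad\text{and}\qquad
\frac k2\|u^k\|^2\leq\sum_{j=\lfloor k/2\rfloor}^{k}\|u^j\|^2.
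$$
In view of \eqref{summable}, the first sum is at most $\|x^0-\hx\|^2/(a-t)$ and the second tends to $0$.
\end{proof}

Since \eqref{oldrange} implies \eqref{newrange}, Theorems \ref{thm:conv} and \ref{thm:rate} contain Theorems 4.4 and 4.8 of \cite{HLLH}, respectively.

\section{A divergent example}\label{sec:example}
In this section, we show that the bound in \eqref{newrange} cannot be raised. The proofs above do not depend on this. For $\alpha\leq\frac12$ they already cover every $t\in(0,1)$, so let $\alpha>\frac12$, in which case $a=\frac{1-\alpha}{\alpha}$.

\begin{proposition}\label{prop:sharp}
For every $\alpha\in(\frac12,1)$ and $t\in(a,1)$, there is a linear $\alpha$-averaged nonexpansive operator on $\mathbb{R}^2$ for which the TKMA satisfies $\|x^k\|\to+\infty$ whenever $x^0\neq0$.
\end{proposition}
\begin{proof}
Identify $\mathbb{R}^2$ with $\mathbb{C}$, and let $\mN$ be the rotation by a small angle $\varphi>0$. Then $T$ is multiplication by $\lambda:=1-\alpha+\alpha\exp(i\varphi)$. If $x^k\neq0$, we have $u^k=(\lambda-1)x^k\neq0$ and $v^k=\lambda u^k$, so $\theta_k=\re\lambda$. Hence \eqref{perturbed} gives $x^{k+1}=\mu x^k$, where
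$$
\mu:=\lambda^2-t(\lambda-\re\lambda)(\lambda-1).
$$
As $\varphi\to0$, both $\lambda-\re\lambda$ and $\lambda-1$ equal $i\alpha\varphi+O(\varphi^2)$, so $\mu=\lambda^2\big(1+t\alpha^2\varphi^2+O(\varphi^3)\big)$. Also,
$$
|\lambda|^2=1-2\alpha(1-\alpha)(1-\cos\varphi)=1-a\alpha^2\varphi^2+O(\varphi^4).
$$
It follows that $|\mu|=1+(t-a)\alpha^2\varphi^2+O(\varphi^3)$, which exceeds $1$ for small $\varphi$.
\end{proof}

\section{Conclusion}\label{sec:concl}
In this work, we reduced the convergence theory of the TKMA to two one-step estimates, both derived from \eqref{avg} and from the fact that $\theta_ku^k$ is an orthogonal projection of $v^k$. They give weak convergence and the $o(1/\sqrt{k})$ rate whenever $0<t<\min\{1,\frac{1-\alpha}{\alpha}\}$, and the algorithm can diverge for larger weights $t<1$. We make no claim about the borderline value $t=\frac{1-\alpha}{\alpha}<1$, which also lies outside the range treated in \cite{HLLH}.

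\end{document}
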